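# Optimal Single-Query Generalization of Convex Listwise Losses with an Auxiliary List

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking objectives such as the Area Under the Precision-Recall Curve (AUPRC) depend on a whole list at once. Small batches therefore give biased gradients, while stability bounds deteriorate as batches grow. We determine, up to logarithms, how well convex listwise losses can be learned from one query of $N$ items in unrestricted dimension.

Our main result covers every convex monotone loss of the item scores that treats items with the same label alike. We reduce any such loss to weighted instancewise online learning. The reduction makes one pass, uses batch size one, and allows any sampling rate. Up to logarithms, its excess risk is at most the Euclidean Lipschitz constant of the loss. This is optimal for every positively homogeneous loss. It is also optimal for the structured AUPRC hinge, where it gives $\tilde O(N_+^{-1/2})$ with $N_+$ positives. The best general stochastic method we know of has exponent $1/4$.

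We then show that this rate depends on each item having one score. Among convex losses that can all be evaluated to accuracy $O(N^{-1/2})$ on one list, losses of pairwise scores have minimax rate $\tilde\Theta(N^{-1/4})$, and unrestricted losses cannot be learned at all.

## 1 Introduction

AUPRC and related metrics judge a model by how it orders a list. Their surrogates are not sums over examples, so a mini-batch loss is generally a biased estimate of the loss on the list.

Wen et al. [1] asked whether a stochastic AUPRC algorithm generalizes as a *single* query grows. They obtained a bound through listwise model stability, assuming smoothness and a Polyak–Łojasiewicz condition. That bound grows with the batch size, whereas their estimator becomes unbiased only as the batch size tends to infinity. The same conflict appears for convex losses. The general method of Kar et al. [2] balances the two effects and reaches error of order $N^{-1/4}$. Convex Lipschitz instancewise losses, by comparison, are learnable at rate $N^{-1/2}$ in any dimension [3]. Appendix A discusses further work.

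Our goal is to ***find the best dimension-free single-query rate for convex listwise losses, and an algorithm that attains it.*** There are three obstacles.

**(a)** The weight of an item depends on the scores of all other items, and these change during training.

**(b)** Ranking losses may concentrate on a few positions. A wrong estimate of an item's rank then produces a very large gradient.

**(c)** It is unclear which property of a listwise loss makes learning possible in the first place.

For **(a)**, we evaluate the loss only on an auxiliary sorted list. The idea of storing such a vector comes from [1], where it is a moving average of scores. Here it is an optimization variable, tied to the data by instancewise convex constraints. For **(b)**, we compare this list with a slightly raised copy of the optimal one. The comparison produces a negative term that cancels the large gradients. For **(c)**, we prove nearly matching upper and lower bounds for three nested classes of losses.

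Our contributions are as follows.

- **An algorithm.** One method with batch size one handles every convex ranking loss, using only subgradients of the loss (Theorem 1).
- **Its optimality.** A lower bound for each individual loss matches the upper bound, up to logarithms, for the AUPRC hinge, the partial-AUC hinge and every positively homogeneous loss (Theorem 2).
- **The limits of single-query learning.** Theorems 3 and 4 complete the table below. In every row, replacing one item changes the loss by $O(1/N)$.

| The model enters the convex loss through | Dimension-free minimax excess risk |
|---|---|
| one score per item | $\tilde\Theta(N^{-1/2})$ |
| one score per pair of items | $\tilde\Theta(N^{-1/4})$ |
| an arbitrary function of the list | $\Theta(1)$ |

All results concern convex losses. They do not cover the non-convex ratio surrogate of [1].

## 2 Problem Formulation

### 2.1 Preliminaries on Ranking Losses

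**Notations.** Each item $z$ has a label $y$ in a finite set, which is $\{+,-\}$ for AUPRC. A query $S$ contains $N_y$ independent items from a distribution $P_y$ for each label. Put $N=\sum_yN_y$ and $\ell=\ln(eN)$.

A model assigns each item a *cost* $g(z)\in[0,1]$. For a scorer $h$ with values in $[0,1]$, the cost is $h$ on negatives and $1-h$ on positives. We write $g(S)\in\mathbb R^N$ for the vector of costs.

For a vector $u$, let $u_y$ be its block with label $y$, let $u^\downarrow$ be its decreasing rearrangement, and let $\mathrm{top}_j(u)$ be the sum of its $j$ largest entries. A vector is *sorted* if each block is nonincreasing. The letters $c,C$ denote positive absolute constants. All functions are assumed measurable.

**Definition 1 (Ranking loss).** A ranking loss is a convex, coordinatewise nondecreasing function $\Phi:\mathbb R^N\to\mathbb R$ that is invariant under permutations within each block. Its *slopes* are any numbers $\kappa_y>0$ such that every subgradient $\sigma$ satisfies
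$$\sum_{j=1}^{N_y}\sigma^\downarrow_{y,j}/\sqrt j\le\kappa_y .$$
We put $\kappa=\sum_y\kappa_y$. The risk is $F(g)=\mathbb E_S\,\Phi(g(S))$.

If $\Phi$ is $\Lambda_y$-Lipschitz in the Euclidean norm of block $y$, Cauchy–Schwarz allows $\kappa_y=\Lambda_y\sqrt\ell$. If the entries of $\sigma_y$ are at most $b/m$ for an integer $m$ and sum to at most $b$, one may take $\kappa_y=2b/\sqrt m$.

### 2.2 Stochastic Learning of Ranking Losses

At each of $T$ steps, the algorithm draws a label $y$ with probability $p_y>0$ and then one fresh item from $P_y$. The sampling rates $p_y$ are arbitrary. The model class $\mathcal G$ is accessed only through an instancewise learner.

**Assumption 1 (Weighted online learner).** There is $R\ge0$ such that, for each $\eta>0$, some online learner has the following property. At step $t$ it outputs a cost function $g_t$, then receives an item $z_t$ and a weight $\omega_t\ge0$. On every sequence and for all $g\in\mathcal G$,
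$$\sum_t\omega_t\big(g_t(z_t)-g(z_t)\big)\le R^2/\eta+\eta\sum_t\omega_t^2 .$$

Our main example is the **convex case**. Here $\mathcal G=\{g(w;\cdot):w\in\Omega\}$, where $\Omega$ is a compact convex subset of the unit ball of $\mathbb R^d$, and $g(\cdot;z)$ is convex and 1-Lipschitz. Projected gradient descent with step size $2\eta$ gives $R=1$ for every $d$ [6]. For an arbitrary finite class, exponential weights give $R^2=\ln|\mathcal G|$ [7].

## 3 Unbiased Stochastic Optimization with an Auxiliary List

### 3.1 Convex Surrogate Losses

The structured AUPRC hinge [4] with margin parameter $\gamma>0$ is
$$\Phi_{\rm AP}(u)=\max_{\pi}\Big\{1-\mathrm{AP}(\pi)+\frac1{\gamma N_+N_-}\sum_{(i,j)\in\mathrm{inv}(\pi)}(u_{+,i}+u_{-,j}-1)\Big\}.$$
Here $\pi$ ranges over orderings of the list, and $\mathrm{inv}(\pi)$ contains the pairs in which negative $j$ precedes positive $i$. Taking $\pi$ to be the ordering by score shows that $\Phi_{\rm AP}$ bounds the average precision loss from above. It is a ranking loss with $\kappa_\pm=2/(\gamma\sqrt{N_\pm})$.

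The partial-AUC hinge on the $m$ hardest negatives is
$$\frac1{mN_+}\sum_{i}\sum_{j\le m}\Big(1+\frac{u_{+,i}+u^\downarrow_{-,j}-1}\gamma\Big)_+ .$$
It has $\kappa_+=2/(\gamma\sqrt{N_+})$ and $\kappa_-=2/(\gamma\sqrt m)$.

With a single label, Definition 1 includes every law-invariant convex risk measure on $N$ equally likely outcomes.

### 3.2 Stochastic Estimator

The auxiliary list is a sorted vector $v\in[0,2]^N$. Put $D_y=N_y/p_y$ and $B_j(v_y)=\sum_{i<j}(v_{y,i}-v_{y,j})$. For one item $z$, define $r_{y,0}=0$ and
$$r_{y,j}(g,v;z)=\frac{D_y\,\mathbf 1[z\text{ has label }y]\,(g(z)-v_{y,j})_+-B_j(v_y)}{\sqrt j},\qquad 1\le j\le N_y.$$
Its mean does not depend on the sampling rates:
$$\rho_{y,j}(g,v)=\frac{N_y\,\mathbb E_{P_y}(g(z)-v_{y,j})_+-B_j(v_y)}{\sqrt j},\qquad \rho_{y,0}=0.$$
Thus $\rho_{y,j}$ compares the cost above level $v_{y,j}$ in a real list with that in the auxiliary list. With $\lambda_y=2\kappa_y$ and probability vectors $\mu_y$, our estimator is
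$$\hat f(g,v,\mu;z)=\Phi(v)+\sum_y\lambda_y\sum_j\mu_{y,j}\,r_{y,j}(g,v;z).$$
It is jointly convex in $(g(z),v)$ and linear in $\mu$.

### 3.3 Analyses on Approximation Errors

Proofs for this subsection are in Appendix B. First, a ranking loss is controlled by top sums.

**Proposition 1.** For all $u,v\in\mathbb R^N$,
$$\Phi(u)-\Phi(v)\le\sum_y\kappa_y\max_j\frac{\big(\mathrm{top}_j(u_y)-\mathrm{top}_j(v_y)\big)_+}{\sqrt j}.$$

Let $G_y:[0,1]\to[0,1]$ be the nonincreasing quantile function of $g(z)$ under $P_y$. Define the sorted *quantile list* $Q(g)$ by
$$Q_{y,j}(g)=N_y\int_{(j-1)/N_y}^{j/N_y}G_y(t)\,dt .$$

**Proposition 2.** For every cost function $g$:

1. $|F(g)-\Phi(Q(g))|\le C\kappa\sqrt\ell$.
2. $\mathrm{top}_j(Q_y(g))-\mathrm{top}_j(v_y)\le\sqrt j\,\rho_{y,j}(g,v)$ for every sorted $v$.
3. $\rho_{y,j}(g,Q(g))\le1$. It equals $0$ if $P_y$ is the empirical distribution of $N_y$ items.

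**Remark 1.** Together, the propositions give
$$\Phi(Q(g))\le\min_v\max_\mu\mathbb E_z\hat f(g,v,\mu;z)\le\Phi(Q(g))+2\kappa .$$
A single item gives an exactly unbiased estimate of this saddle objective. No error term depends on a batch size.

### 3.4 Optimization Algorithm

We store the auxiliary list through its gaps. That is, $v_{y,j}=2\sum_{i\ge j}a_{y,i}$, where $a_y$ is a probability vector on $\{0,\dots,N_y\}$. Then $B_j(v_y)=2\sum_{i<j}i\,a_{y,i}\in[0,2j]$. Set
$$L=R^2+\ell,\qquad \delta_y=\sqrt{LD_y/T},\qquad \mathcal E=\sum_y\lambda_y\delta_y,\qquad J_y=\{j\in\mathbb N:\delta_y^2\le j\le N_y\}.$$

**Algorithm 1.** Start the online learner with $\eta=L/(4T\mathcal E)$. Let $a_y$ be uniform, and let $\mu_y$ be uniform on $J_y\cup\{0\}$. For $t=1,\dots,T$:

1. Receive $g_t$ and draw $z_t$. Set $e_{y,j}=1$ if $z_t$ has label $y$ and $g_t(z_t)>v_{y,j}$, and $e_{y,j}=0$ otherwise.
2. Give $z_t$ to the learner with weight $\omega_t=\sum_y\lambda_yD_y\sum_{j\in J_y}\mu_{y,j}e_{y,j}/\sqrt j$.
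3. Take $\sigma\in\partial\Phi(v)$ and form the subgradient of $\hat f$ in $a$:
$$H_{y,i}=2\sum_{j\le i}\sigma_{y,j}-2\lambda_y\sum_{j\in J_y}\frac{\mu_{y,j}}{\sqrt j}\big(D_ye_{y,j}\mathbf 1[j\le i]+i\,\mathbf 1[i<j]\big).$$
4. Update both vectors simultaneously and renormalize:
$$a_{y,i}\leftarrow a_{y,i}\exp\Big(-\frac{\delta_yH_{y,i}}{16\lambda_yD_y}\Big),\qquad \mu_{y,j}\leftarrow\mu_{y,j}\exp\Big(\frac{\delta_y\,r_{y,j}(g_t,v;z_t)}{4D_y}\Big).$$

Output $\bar g=\frac1T\sum_tg_t$.

In the convex case, one may output the average parameter $\bar w$ instead. Its costs are pointwise at most $\bar g$, so its risk is no larger. Each step uses one model gradient, one subgradient of $\Phi$, and $O(N)$ scalar operations. For $\Phi_{\rm AP}$, the subgradient takes $O(N\log N)$ operations [5].

## 4 Generalization via the Auxiliary List

Proofs for this section are in Appendix C.

### 4.1 Upper Bounds

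Let $v_t,\mu_t$ be the iterates. Let $\bar v$ and $\bar r_{y,j}$ be the time averages of $v_t$ and $r_{y,j}(g_t,v_t;z_t)$. The central step is a deterministic inequality that holds however inaccurate the auxiliary list is along the way.

**Lemma 1.** On every run, for all $g\in\mathcal G$ and all sorted $v^*\in[0,1]^N$,
$$\Phi(\bar v)+\sum_y\lambda_y\max_{j\in J_y\cup\{0\}}\bar r_{y,j}\le\frac1T\sum_t\hat f(g,v^*,\mu_t;z_t)+26\,\mathcal E .$$

**Theorem 1 (Listwise learning from instancewise learning).** Let $\Phi$ be any ranking loss, and let Assumption 1 hold. For all $T$ and all sampling rates,
$$\mathbb E F(\bar g)-\inf_{g\in\mathcal G}F(g)\le C\kappa\sqrt\ell+57\sum_y\kappa_y\sqrt{\frac{(R^2+\ell)N_y}{p_yT}} .$$
If the items are instead drawn with replacement from a fixed query $S$, the second term alone bounds $\mathbb E\,\Phi(\bar g(S))-\inf_{g\in\mathcal G}\Phi(g(S))$.

**Corollary 1 (Single query).** Suppose $N_y\ge9\ell$ and $p_yT\le N_y/2$ for all $y$. Run Algorithm 1 on one query, taking an unused item at each step, and output any model if a class runs out. The first bound of Theorem 1 still holds.

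In particular, take the convex case with $p_y=N_y/N$ and $T=\lfloor N/2\rfloor$. Then
$$\mathbb EF(\bar w)-\min_wF(w)\le C\kappa\sqrt\ell .$$
With $\kappa_y=\Lambda_y\sqrt\ell$, this is $C\ell\sum_y\Lambda_y$.

**Remark 2 (AUPRC).** Consider $\Phi_{\rm AP}$ in the convex case, with $N_-\ge N_+\ge9\ell$. Take balanced sampling and $T=N_+$. On a fresh query,
$$\mathbb E[1-\mathrm{AP}]\le\min_wF(w)+\frac C\gamma\sqrt{\frac{\ln N}{N_+}} .$$
No smoothness or Polyak–Łojasiewicz condition is needed. The second part of Theorem 1 also minimizes the full training hinge to accuracy $\varepsilon$ with $O(\ln N/(\gamma\varepsilon)^2)$ single-item gradients.

### 4.2 Optimality

**Theorem 2.** Let $\Phi$ be any ranking loss. Let $u^0\in[0,1/2]^N$ be constant on each block, and let $\sigma\in\partial\Phi(u^0)$. For each label $y$ there is a convex-case model class with affine costs on which every single-query learner has worst-case expected excess risk at least
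$$\frac1{32}\max_j\frac{\mathrm{top}_j(\sigma_y)}{\sqrt j}\ \ge\ \frac{\|\sigma_y\|_2}{32\sqrt\ell}.$$

**Remark 3.** If $\Phi$ is positively homogeneous, all its subgradients are subgradients at $0$. For a fixed number of labels with $N_y\ge9\ell$, its minimax rate therefore equals its Euclidean Lipschitz constant up to logarithms.

For the two hinges of Section 3.1, take $u^0=(1/2,\dots,1/2)$. For $\Phi_{\rm AP}$ the maximizing ordering there is fully inverted, so $\sigma_{y,j}=1/(\gamma N_y)$. For the partial-AUC hinge, one may put weight $1/(\gamma m)$ on any $m$ negatives. In both cases the lower bound is $c\kappa$, so Corollary 1 is tight within $O(\sqrt{\ln N})$.

## 5 Beyond Ranking Losses

One might attribute Theorem 1 to the concentration of the loss on a long list. This section shows that concentration does not suffice. Proofs are in Appendix D.

Items are now i.i.d. from one distribution. Let $f(w;z_1,\dots,z_k)$ be convex and 1-Lipschitz in $w\in\Omega$, with $\Omega$ as in the convex case, and put $F(w)=\mathbb Ef(w;z_1,\dots,z_k)$. The learner knows $f$ and receives $N\ge k$ items. The single-query case is $k=N$. The minimax risk of a class of losses is that of its hardest member.

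**Definition 2 (Bounded differences).** The loss $f$ has bounded differences if replacing one item changes $f(w;\cdot)$ by at most $2/k$, for every $w$.

By McDiarmid's inequality, $N$ items then evaluate any fixed model to accuracy $O(N^{-1/2})$.

Call $f$ *pairwise* if $f(w;S)=\Psi\big((g(w;z_i,z_j))_{i,j}\big)$, where:

- the costs $g\in[0,1]$ are convex and 1-Lipschitz in $w$;
- $\Psi$ is convex, nondecreasing and 1-Lipschitz in the maximum norm.

Single-label ranking losses whose subgradient entries are at most $1/N$ are pairwise and have bounded differences. They form the first row of the table in Section 1.

**Theorem 3 (Pairwise scores).** Let $k=N$. Every pairwise loss with bounded differences can be learned with expected excess risk at most $C(\ell/N)^{1/4}$, in any dimension.

Conversely, for large $N$ there is such a loss on which every learner has worst-case expected excess risk at least $c(N\ln N)^{-1/4}$. The loss is the assignment value $\Psi(A)=\max_\pi\frac1N\sum_iA_{i,\pi(i)}$ with affine costs.

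**Theorem 4 (General listwise losses).** For all $d\ge1$ and $1\le k\le N$, the minimax expected excess risk for losses with bounded differences in dimension $d$ is
$$\Theta\Big(\sqrt{\min\{d,k\}/N}\Big).$$
The lower bound holds for a loss that is linear in $w$ and symmetric in the items. In particular, when $d\ge N$, one query leaves a constant excess risk however long it is.

**Remark 4.** In the construction for $d=k=N$, an empirical minimizer moves by only $O(N^{-1/2})$ when one item is replaced, yet its generalization gap is constant. A general bound from model stability to generalization, such as [1, Theorem 1], must therefore grow with the list length, even under bounded differences.

## 6 Conclusion & Future Work

Every convex ranking loss reduces to weighted instancewise learning with batch size one. For the structured AUPRC hinge and for all positively homogeneous losses, the resulting single-query rate is optimal up to logarithms. The exponent falls from $1/2$ to $1/4$ for pairwise scores, and to $0$ for general listwise losses.

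Three questions remain open. Can the logarithmic gaps be closed? Can the $O(N)$ scalar work per step be reduced? Does an analogous reduction find stationary points of non-convex ranking losses at an optimal rate?

## A Related Work

### A.1 Optimization of Listwise Losses

Compositional methods for AUPRC and related objectives track an inner quantity for each positive example or block [12–14]. Kar et al. [2] treat general convex losses that converge uniformly. With buffers of size $s$, their error is typically of order $s^{-1/2}+\sqrt{s/N}$.

Faster methods exist for particular families. These include functions of the true positive and true negative rates [15], conditional value-at-risk and $\chi^2$-robust objectives [8, 16], and spectral risks [17]. We know of no earlier method with the optimal rate for an arbitrary convex ranking loss.

Several of our ingredients are classical. The threshold formula for top sums is in [8], and hinge constraints against a fixed benchmark are in [9]. Decomposing a symmetric convex function into top sums underlies [10, 18]. Algorithm 1 is a form of stochastic saddle-point mirror descent [11], and cancelling variance by a deliberate shift is reminiscent of Exp3.P [19].

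The new steps are to learn the benchmark itself, to use its entries as the thresholds, and to shift the comparator by an amount that depends on the rank.

### A.2 Generalization of Non-decomposable Losses

Besides [1], upper bounds are known for large structured examples [20], for statistics with weak interactions [21], and for set-input objectives in terms of conditional mutual information [22]. Theorems 3 and 4 give minimax limits for the convex setting. Their upper bounds use sample compression [23] and localization of the Gibbs distribution [24]. Their lower bounds use Assouad's method [26].

## B Proofs on Approximation Errors

### B.1 Proof of Proposition 1

By symmetry, assume $u$ and $v$ are sorted. Take $\sigma\in\partial\Phi(u)$, which is nonnegative by monotonicity. Sorting $\sigma$ leaves the convex conjugate $\Phi^*(\sigma)$ unchanged and does not decrease $\langle\sigma,u\rangle$. The sorted vector is therefore also a subgradient at $u$, and we use it.

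With $\sigma_{y,N_y+1}=0$, summation by parts gives
$$\Phi(u)-\Phi(v)\le\langle\sigma,u-v\rangle=\sum_y\sum_j(\sigma_{y,j}-\sigma_{y,j+1})\big(\mathrm{top}_j(u_y)-\mathrm{top}_j(v_y)\big).$$
The coefficients are nonnegative, and
$$\sum_j(\sigma_{y,j}-\sigma_{y,j+1})\sqrt j=\sum_j\sigma_{y,j}\big(\sqrt j-\sqrt{j-1}\big)\le\kappa_y.\qquad\square$$

### B.2 Proof of Proposition 2

Fix a label, drop its index, and put $n=N_y$.

*Part 1.* Write the costs as $U_i=G(\xi_i)$, with $\xi_i$ independent and uniform on $[0,1]$. For $\tau=G(j/n)$,
$$\mathrm{top}_j(U)\le j\tau+\sum_i(U_i-\tau)_+ ,$$
and the right side has mean $\mathrm{top}_j(Q)$.

Let $K$ count the indices with $\xi_i\le j/n$. Then
$$\mathrm{top}_j(U)\ge\sum_{i:\,\xi_i\le j/n}U_i-(K-j)_+ .$$
The sum has mean $\mathrm{top}_j(Q)$, and $\mathbb E(K-j)_+\le\sqrt j$. Hence $|\mathbb E\,\mathrm{top}_j(U)-\mathrm{top}_j(Q)|\le\sqrt j$.

Talagrand's inequality [25] says that a convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its mean by $t$ with probability at most $Ce^{-ct^2}$. It applies to $\mathrm{top}_j/\sqrt j$. A union bound gives
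$$\mathbb E\max_j|\mathrm{top}_j(U)-\mathrm{top}_j(Q)|/\sqrt j\le C\sqrt\ell .$$
Now apply Proposition 1 in both directions.

*Part 2.* We have $\mathrm{top}_j(Q)=n\int_0^{j/n}G\le jv_j+n\,\mathbb E(g-v_j)_+$ and $\mathrm{top}_j(v)=jv_j+B_j(v)$. Subtract.

*Part 3.* Split $n\int_0^1(G-Q_j)_+$ over the $n$ intervals defining $Q$. Interval $i<j$ contributes $Q_i-Q_j$, and interval $i>j$ contributes $0$. Interval $j$ contributes at most $1$. It contributes $0$ when $G$ is constant on it, as holds for an empirical distribution of $n$ items. $\square$

## C Proofs on Generalization

### C.1 Proof of Lemma 1

We use two standard bounds for exponential weights [7]. Start from the uniform distribution on $n$ points, with rate $\beta$, gain vectors $x_t$ and iterates $m_t$. For every probability vector $m$,
$$\sum_t\langle m-m_t,x_t\rangle\le\frac{\ln n}\beta+\frac\beta2\sum_t\|x_t\|_\infty^2 .$$
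If all entries of $\beta x_t$ are at most $1$, the last term may be replaced by $\beta\sum_t\langle m_t,x_t^2\rangle$.

At step $t$, define
$$A_{t,y}=D_y\sum_{j\in J_y}\mu_{y,j}e_{y,j}/j .$$
By Cauchy–Schwarz,
$$D_y\sum_{j\in J_y}\mu_{y,j}e_{y,j}/\sqrt j\le\sqrt{D_yA_{t,y}}.\tag{1}$$
Put $\mathcal A=\sum_t\sum_y\lambda_y\delta_yA_{t,y}$. We repeatedly use $LD_y=\delta_y^2T$, $N_y\le D_y$ and $\ln(N_y+1)\le L$.

**The model.** Only the label $y$ of $z_t$ contributes to $\omega_t$. By (1),
$$\omega_t^2\le\lambda_y^2D_yA_{t,y}\le(\mathcal ET/L)\,\lambda_y\delta_yA_{t,y}.$$
Assumption 1 therefore gives
$$\sum_t\omega_t\big(g_t(z_t)-g(z_t)\big)\le4T\mathcal E+\mathcal A/4.\tag{2}$$

**The auxiliary list.** The first term of $H_{y,i}$ lies in $[0,\lambda_y\sqrt{N_y}]$. By (1), the subtracted term lies in $[0,2\lambda_y(\sqrt{D_yA_{t,y}}+\sqrt{N_y})]$. Thus $\|H_y\|_\infty^2\le8\lambda_y^2D_y(A_{t,y}+1)$.

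Let $\nabla_t$ be the subgradient of $\hat f$ in $v$ given by the same $\sigma$ and $e$. The map from gaps to lists is linear and onto the sorted vectors in $[0,2]^N$. So for every such vector $v'$, the first exponential-weights bound gives
$$\sum_t\langle\nabla_t,v_t-v'\rangle\le16T\mathcal E+(\mathcal A+T\mathcal E)/4.\tag{3}$$

**The multipliers.** For $j\in J_y$ we have $r_{y,j}\le D_y/\delta_y$, so the second exponential-weights bound applies. Also $r_{y,j}^2\le D_y^2e_{y,j}/j+4j$, which gives $\langle\mu_y,r_y^2\rangle\le D_y(A_{t,y}+4)$. Hence, for every $\mu$ supported on the sets $J_y\cup\{0\}$,
$$\sum_t\big[\hat f(g_t,v_t,\mu;z_t)-\hat f(g_t,v_t,\mu_t;z_t)\big]\le5T\mathcal E+\mathcal A/4.\tag{4}$$

**The shift.** Let $s_{y,j}=\min\{1,\delta_y/\sqrt j\}$. Then $v^*+s$ is sorted and lies in $[0,2]^N$. We have
$$\langle\nabla_t,s\rangle=\sum_y\Big[\langle\sigma_y,s_y\rangle-\lambda_y\sum_{j\in J_y}\frac{\mu_{y,j}}{\sqrt j}\big(D_ye_{y,j}s_{y,j}+B_j(s_y)\big)\Big].$$
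Here $\langle\sigma_y,s_y\rangle\le\kappa_y\delta_y$ and $B_j(s_y)\ge0$. Moreover $s_{y,j}=\delta_y/\sqrt j$ on $J_y$. Therefore
$$\sum_t\langle\nabla_t,s\rangle\le T\mathcal E/2-\mathcal A.\tag{5}$$

**Combining the bounds.** By joint convexity,
$$\hat f(g_t,v_t,\mu_t;z_t)-\hat f(g,v^*,\mu_t;z_t)\le\omega_t\big(g_t(z_t)-g(z_t)\big)+\langle\nabla_t,v_t-v^*-s\rangle+\langle\nabla_t,s\rangle .$$
Sum over $t$, apply (2), (3) with $v'=v^*+s$, and (5), and then add (4). The total coefficient of $\mathcal A\ge0$ is $-1/4$, so
$$\sum_t\big[\hat f(g_t,v_t,\mu;z_t)-\hat f(g,v^*,\mu_t;z_t)\big]\le26\,T\mathcal E .$$
Maximize over $\mu$ and use $\Phi(\bar v)\le\frac1T\sum_t\Phi(v_t)$. $\square$

### C.2 Proof of Theorem 1

Fix $g\in\mathcal G$ and take $v^*=Q(g)$. The iterates at step $t$ are determined before $z_t$ is drawn. Lemma 1 and Proposition 2(3) give
$$\mathbb E\Big[\Phi(\bar v)+\sum_y\lambda_y\max_j\bar r_{y,j}\Big]\le\Phi(Q(g))+2\kappa+26\mathcal E.\tag{6}$$
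Here and below, maxima are over $J_y\cup\{0\}$ unless indicated otherwise.

We next pass from the observed constraints to their means. Fix $y$, drop its index, and fix $j\in J$. Write $\rho_{t,j}=\rho_j(g_t,v_t)$, with time average $\bar\rho_j$. The variable
$$X_t=r_j(g_t,v_t;z_t)+B_j(v_t)/\sqrt j$$
lies in $[0,D/\sqrt j]$. Conditionally on the past,
$$\mathbb E_tX_t^2\le\frac D{\sqrt j}\,\mathbb E_tX_t\le D\Big(\frac{\rho_{t,j}}{\sqrt j}+2\Big).$$

Put $\theta=\delta/D$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\mathbb E_t\exp\Big(\theta(\mathbb E_tX_t-X_t)-\tfrac{\theta^2}2\mathbb E_tX_t^2\Big)\le1 .$$
Iterating over $t$ gives $\mathbb Ee^{\theta T\zeta_j}\le1$, where
$$\zeta_j=\bar\rho_j-\bar r_j-\frac{\delta\bar\rho_j}{2\sqrt j}-\delta .$$
By Jensen's inequality, $\mathbb E\max_{j\in J}(\zeta_j)_+\le L/(\theta T)=\delta$.

If $\bar\rho_j>0$, then $\delta\le\sqrt j$ implies $\bar\rho_j/2\le\bar r_j+\delta+\zeta_j$. Also $\rho_j(\bar g,\bar v)\le\bar\rho_j$ by convexity. Thus
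$$\kappa_y\,\mathbb E\max_j\rho_{y,j}(\bar g,\bar v)\le\lambda_y\,\mathbb E\max_j\bar r_{y,j}+2\lambda_y\delta_y.\tag{7}$$

Now apply Proposition 1 to $Q(\bar g)$ and $\bar v$. For $j\in J_y$, use Proposition 2(2). For $j<\delta_y^2$, the difference of top sums is at most $j\le\delta_y\sqrt j$. Hence
$$\Phi(Q(\bar g))\le\Phi(\bar v)+\sum_y\kappa_y\Big(\max_j\rho_{y,j}(\bar g,\bar v)+\delta_y\Big).$$
With (6) and (7), this yields
$$\mathbb E\,\Phi(Q(\bar g))\le\Phi(Q(g))+2\kappa+57\sum_y\kappa_y\delta_y .$$
Proposition 2(1) gives the first claim.

For a fixed query, $Q(g)$ is exactly the sorted vector $g(S)$. The term $2\kappa$ in (6) vanishes by Proposition 2(3). This gives the second claim. $\square$

### C.3 Proof of Corollary 1

Couple the run with one that has an unlimited supply of items. The number of requests for label $y$ is binomial with mean at most $N_y/2$. By Chernoff's bound it exceeds $N_y$ with probability at most $e^{-N_y/6}\le N^{-3/2}$.

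The two runs therefore differ with probability at most $N^{-1/2}$. By Proposition 1, any two risks differ by at most $\kappa\sqrt N$. The additional expected error is at most $\kappa$. $\square$

### C.4 Proof of Theorem 2

Fix $j\le N_y$. Put $b=1/(4\sqrt j)$ and $\Omega=[-b,b]^{2j}$, and draw $\theta$ uniformly from $\{\pm1\}^{2j}$.

For each $i\le2j$, an item with label $y$ equals the *special* item $(i,\theta_i)$ with probability $1/(2N_y)$. Its cost exceeds the value of $u^0$ on block $y$ by $b-\theta_iw_i\in[0,1/2]$. All other items have the constant cost prescribed by $u^0$. The optimal risk is $\Phi(u^0)$, attained at $w=b\theta$.

A given index $i$ is absent from the training query with probability at least $1/2$. In that event $\theta_i$ is independent of the output $\hat w$. Hence $\Pr(\theta_i\hat w_i\le0)\ge1/4$.

A fresh query has $K\sim\mathrm{Bin}(N_y,j/N_y)$ special items, and $\mathbb E\min\{K,j\}\ge j-\sqrt j/2\ge j/2$. Among the first $\min\{K,j\}$ of them, let $K'$ count those with $\theta_i\hat w_i\le0$. Then $\mathbb EK'\ge j/8$, and each of these items has extra cost at least $b$.

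Every permutation of $\sigma$ within blocks is a subgradient at $u^0$. Aligning the largest entries of $\sigma_y$ with these items shows that the loss exceeds $\Phi(u^0)$ by at least
$$b\,\mathrm{top}_{K'}(\sigma_y)\ge bK'\,\mathrm{top}_j(\sigma_y)/j .$$
Its expectation is at least $\mathrm{top}_j(\sigma_y)/(32\sqrt j)$.

Finally, $\sigma^\downarrow_{y,j}\le\mathrm{top}_j(\sigma_y)/j$ gives $\|\sigma_y\|_2^2\le\ell\max_j\mathrm{top}_j(\sigma_y)^2/j$. $\square$

## D Proofs beyond Ranking Losses

Both lower bounds use the following consequence of Pinsker's inequality [26]. Let $\theta$ be uniform on a sign cube. Suppose that flipping one coordinate changes the law of the data by Kullback–Leibler divergence at most $1/2$. Then every estimator satisfies
$$\Pr(\theta_j\hat w_j\le0)\ge\tfrac14\quad\text{and}\quad\Pr(\theta_j\hat w_j\ge0)\ge\tfrac14\qquad\text{for all }j.\tag{8}$$

### D.1 Proof of Theorem 3

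**Upper bound.** Start from a fixed point of $\Omega$. At $w_t$, take a subgradient $\sigma$ of $\Psi$ at the training cost matrix. Its entries are nonnegative and sum to at most $1$. Select the pair $(i,j)$ with probability $\sigma_{ij}$, and no pair with the remaining probability. Take a projected step of size $2/\sqrt T$, using a fixed choice of subgradient of the selected cost.

This is stochastic subgradient descent on $f(\cdot;S)$. The average iterate therefore satisfies $\mathbb Ef(\bar w;S)\le\min F+2/\sqrt T$.

There are at most $(N^2+1)^T$ possible selection sequences. For a fixed sequence $\iota$, the output $w_\iota$ depends on at most $2T$ items. Condition on those items. By bounded differences, $F(w_\iota)-f(w_\iota;S)$ has mean at most $4T/N$ and is sub-Gaussian with variance proxy $1/N$. Taking the maximum over $\iota$ gives
$$\mathbb EF(\bar w)-\min F\le\frac2{\sqrt T}+\frac{4T}N+\sqrt{\frac{2T\ln(N^2+1)}N}.$$
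Choose $T=\lceil\sqrt{N/\ell}\rceil$.

**Lower bound.** The construction makes one item shift an optimal assignment along a long path.

Let $n=\lfloor c_0(N/\ln N)^{1/4}\rfloor$ for a small constant $c_0$. Put $d=n^2$ and $\alpha=\frac14\sqrt{d/N}$. Form a tree with a root and $d$ paths attached to it. Its other nodes are $(j,t)$, at distance $t\le n$ from the root on path $j$.

For $w\in\Omega=[-\frac1{4n},\frac1{4n}]^d$, define $\varphi_w(j,t)=tw_j$ and $\varphi_w(\text{root})=0$. An item is a pair of nodes $z=(x,x')$. Set
$$g(w;z_1,z_2)=\begin{cases}\frac12+\varphi_w(x_1)-\varphi_w(x_2')&\text{if $x_1,x_2'$ are equal or adjacent},\\0&\text{otherwise.}\end{cases}$$
These costs are affine, 1-Lipschitz, and lie in $[0,1]$. Since $|\varphi_w|\le1/4$,
$$f(w;S)\le\frac12+\frac1N\sum_i\big(\varphi_w(x_i)-\varphi_w(x_i')\big).\tag{9}$$
Equality holds for all $w$ if some perfect matching joins only equal or adjacent nodes.

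Draw $x$ and $x'$ independently. Node $(j,t)$ has probability $(1+\alpha\theta_j)/(2dn)$ for $x$ and $1/(2dn)$ for $x'$. The root receives the remaining mass.

For an edge $e$, let $I_e$ be the number of $x_i$ minus the number of $x_i'$ on the side away from the root. Then $|\mathbb EI_e|\le\sqrt{N/d}$ and $\operatorname{Var}I_e\le2N/d$. For large $N$, Bernstein's inequality and a union bound give the following with probability at least $1-1/N$:

- Every edge has $|I_e|\le\Delta:=C\sqrt{N\ln N/d}$.
- Every non-root node holds at least $N/(4dn)$ of the $x_i$.
- The root holds at least $N/4$ of the $x_i$.

For small $c_0$, we have $2\Delta\le N/(4dn)$ and $d\Delta\le N/4$.

Move $|I_e|$ of the $x_i$ across each edge $e$, toward the root if $I_e>0$ and away from it otherwise. Each node can supply its outgoing moves from its original items, so no item moves twice. Afterward the two counts agree at every node. This gives the required matching.

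Both sides of (9) lie in $[0,1]$, so
$$\Big|F(w)-\frac12-\frac{\alpha(n+1)}{4d}\sum_j\theta_jw_j\Big|\le\frac1N .$$
Flipping $\theta_j$ changes the law of one item by $\chi^2$-divergence at most $6\alpha^2/d$. The Kullback–Leibler divergence of the sample is thus at most $3/8$, and (8) applies.

Each coordinate with $\theta_j\hat w_j\ge0$ adds at least $\alpha/(16d)$ to the linear term relative to its minimum. The expected excess risk is therefore at least $\alpha/64-2/N\ge c(N\ln N)^{-1/4}$. $\square$

### D.2 Proof of Theorem 4

**Upper bound.** Split the sample into $q=\lfloor N/k\rfloor$ disjoint lists. One pass of stochastic subgradient descent gives excess risk at most $2/\sqrt q\le C\sqrt{k/N}$.

For the other bound, let $\hat F$ be the average loss on these lists. Put $\xi=\hat F-F$ and $\Gamma=F-\min F$. Since $qk\ge N/2$, bounded differences give $\mathbb Ee^{t\xi(w)}\le e^{t^2/N}$ for all real $t$.

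Draw $\hat w$ with density proportional to $e^{-\beta\hat F}$ on $\Omega$, with respect to Lebesgue measure on its affine hull. Let $Z(\beta)=\int_\Omega e^{-\beta\Gamma}$. Contracting $\Omega$ by a factor of two toward a minimizer and using convexity gives $Z(\beta)\ge2^{-d}Z(\beta/2)$. By Jensen's inequality,
$$\frac\beta2\,\mathbb E[\Gamma(\hat w)\mid S]\le\ln\int e^{-\beta\Gamma/2-\beta\xi}-\ln\int e^{-\beta\Gamma-\beta\xi}.$$
Again by Jensen's inequality, the first logarithm has expectation at most $\ln Z(\beta/2)+\beta^2/N$. The second has expectation at least $\ln Z(\beta)$, because $\mathbb E\xi=0$. Taking $\beta=\sqrt{dN}$ gives $\mathbb E\Gamma(\hat w)\le4\sqrt{d/N}$.

**Lower bound.** Put $m=\min\{d,k\}$, $M=2\sqrt{k/m}$ and $\alpha=\frac14\sqrt{m/N}$. Let $\Omega=[-m^{-1/2},m^{-1/2}]^m$, embedded in $\mathbb R^d$.

An item is a pair $(j,b)$, where $j$ is uniform on $\{1,\dots,m\}$ and $b\in\{\pm1\}$ has conditional mean $\alpha\theta_j$. For a list $S$ of length $k$, let $K_j(S)$ be the sum of the signs with index $j$. Let $\psi$ clip a number to $[-M,M]$, and define
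$$f(w;S)=-\frac{\sqrt m}{2k}\sum_{j=1}^mw_j\,\psi(K_j(S)).$$
The gradient has norm at most $mM/(2k)\le1$. Replacing one item changes $(K_j)_j$ by at most $2$ in $\ell_1$-norm, so it changes $f$ by at most $1/k$.

Let $A(t)$ be the mean of $\psi(K_j)$ when the signs with index $j$ have mean $t$. This function is odd. If $K'$ is the corresponding sum over $k-1$ items, then
$$A'(t)=\frac k{2m}\,\mathbb E\big[\psi(K'+1)-\psi(K'-1)\big]\ge\frac k{2m}\Pr(|K'|\le M).$$
For $|t|\le\alpha$ we have $\mathbb EK'^2\le2k/m$, so the probability is at least $1/2$. Thus $A(\alpha)\ge\alpha k/(4m)$, and
$$F(w)=-\frac{\sqrt m\,A(\alpha)}{2k}\sum_j\theta_jw_j .$$
Each coordinate with $\theta_j\hat w_j\le0$ contributes at least $\alpha/(8m)$ to the excess risk.

Flipping $\theta_j$ changes the law of the sample by divergence at most $3N\alpha^2/m<1/2$. By (8), the expected excess risk is at least $\alpha/32$. $\square$

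For Remark 4, take $m=k=N$ and the empirical minimizer $\hat w_j=\operatorname{sign}(K_j)/\sqrt N$. Replacing one item changes at most two of its coordinates. Its expected training loss is at most $\min F$, so for some $\theta$ its expected generalization gap is at least $1/128$.
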